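\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{The Breakdown Point of Dictionary Update}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The update stage of dictionary learning estimates a dictionary from training samples and a sparsity pattern, and the pattern it receives is rarely correct. We ask how wrong the pattern may be. The dictionary is complete and of dimension $m$, the coefficients are Bernoulli-Gaussian with fixed density $\theta$, and an adversary who sees both replaces a fraction $r$ of the support of every row. The answer is an explicit breakdown point $r^*$: the fraction of largest nonzero coefficients whose removal leaves a share $\theta$ of the energy. For every fixed $r<r^*$, a polynomial-time algorithm recovers the dictionary exactly from $O(m/(r^*-r)^2)$ samples, without an initial dictionary. For every $r>r^*$, there is a pattern with which every low-degree polynomial estimator fails, even given almost $m^2$ samples. At $\theta=0.1$, the algorithm corrects 44\% adversarial errors, and random errors at any rate below 90\%.
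\end{abstract}

\section{Introduction}

Dictionary learning seeks to write $n$ training samples $Y\in\mathbb{R}^{m\times n}$ as $Y=DX$ with $X$ sparse. Most practical methods, including MOD \cite{mod}, K-SVD \cite{ksvd} and SimCO \cite{simco}, alternate between two stages. Sparse coding guesses the positions of the nonzero coefficients, and dictionary update refits the dictionary using that guess.

Yu, Dai, Cvetkovi\'c and Zhu \cite{blotless} studied the second stage as a recovery problem in its own right. They observed that, for a complete dictionary and the correct sparsity pattern, it reduces to a linear system. They derived necessary conditions for uniqueness which hold with $O(m)$ samples, and found in simulations that this many samples suffice. They also replaced a random fraction $r$ of the support by wrong indices, and reported that their BLOTLESS update is robust to such errors. The experiment raises a question. \emph{How much of the pattern can be wrong before it stops making exact recovery from $O(m)$ samples tractable?} Errors made by sparse coding depend on the data, so we ask the question for worst-case errors.

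Existing guarantees concern the two extremes. Without a pattern, complete dictionaries can be recovered in polynomial time at sparsity $O(\sqrt m)$ \cite{sww}, and at linear sparsity from a polynomial number of samples \cite{sqw}. In the wider setting of independent component analysis (ICA), Auddy and Yuan \cite{ay} give a tractable approximate estimator using about $m^2$ samples, together with a low-degree lower bound of that order. At the other extreme, local analyses of alternating minimisation such as \cite{agmm,liang} start close enough to the truth that sparse coding finds the correct pattern. For example, \cite{liang} recovers an orthogonal dictionary from $O(m)$ samples when the initial Frobenius error is $O(m^{-1/2})$ and the nonzero coefficients are bounded away from zero.

The closest results on side information concern sources whose distributions change between known groups of samples \cite{pham}. A reduction from quadratic to linear sample complexity has recently been reported in such a setting \cite{bi}. There the groups belong to the stochastic model, whereas our patterns may be chosen after the data have been drawn. We know of no earlier guarantee of exact recovery from $O(m)$ samples when a constant fraction of the pattern is adversarial.

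This paper answers the question for complete dictionaries and Bernoulli-Gaussian coefficients of any fixed density $\theta\in(0,1)$. Let $\chi^2_k$ be a chi-squared variable with $k$ degrees of freedom, and define
\begin{equation}\label{eq:rstar}
r^*=\Pr(\chi^2_1>s),\qquad\text{where $s$ solves}\qquad\Pr(\chi^2_3\le s)=\theta .
\end{equation}
The contributions are the following.
\begin{itemize}
\item Any set of samples that carries more than its share of the energy of a row of $X$ allows that row to be recovered exactly. An excess $\delta$ requires $O(m/\delta^2)$ samples, and the guarantee holds for all $2^n$ sets at once (Proposition~\ref{prop:main}).
\item Consequently, for fixed $r<r^*$, every pattern with error rate $r$ yields exact recovery in polynomial time from $O(m/(r^*-r)^2)$ samples, whatever the condition number of the dictionary (Corollary~\ref{cor:worst}). For random errors the limit rises to $1-\theta$ (Corollary~\ref{cor:random}).
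\item The value $r^*$ cannot be exceeded by low-degree polynomial estimators. For $r>r^*$ we give a pattern under which, with $m^{2-\alpha}$ samples, polynomials of degree up to a constant times $m^{\alpha/20}$ have vanishing correlation with every dictionary item (Corollary~\ref{cor:hard}).
\end{itemize}

Several ingredients come from earlier work. The matrix from which our algorithm starts is that of the Fukunaga-Koontz transform \cite{fk}. The Hessian of the log characteristic function was used for ICA in \cite{yeredor,gvx}, and rounding by a linear program is from \cite{sww,sqw}. We add a spectral bound that is uniform over patterns, and a randomised iteration that amplifies a weak correlation with any one row. The lower bound adapts the cumulant method of Schramm and Wein \cite{sw} to a noiseless model with a pattern, using Schwinger-Dyson identities of the kind in \cite{cgm}. That labels which preserve low-order moments are hard to exploit is familiar from single-index models \cite{damian}.

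Section~\ref{sec:back} sets out the model. Section~\ref{sec:below} presents and analyses the algorithm, and Section~\ref{sec:above} gives the lower bound. Section~\ref{sec:num} evaluates the breakdown point and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $e_i$ for the standard basis vectors, and $t_+=\max(t,0)$. The $i$-th row of $X$ is $X_{i,:}$, its restriction to $S\subseteq[n]$ is $X_{i,S}$, and the $j$-th column is $x_j$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm of a matrix or tensor. Singular values are $s_1\ge s_2\ge\cdots$. Throughout, $\gamma$ is a standard Gaussian variable and $\epsilon=\sqrt{m/n}$. Positive constants $c,C$ depend only on $\theta$ unless stated otherwise, and may change from line to line.

\section{Dictionary Update with Pattern Errors: The Background}\label{sec:back}

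Let $Y=D_0X$, where $D_0\in\mathbb{R}^{m\times m}$ is invertible. The entries of $X$ are independent copies of a variable $\xi$ which is zero with probability $1-\theta$ and is drawn from $\mathcal N(0,1/\theta)$ otherwise. This is the coefficient model of \cite{blotless}, scaled to unit variance. Let $\Omega_i$ be the support of $X_{i,:}$. The update stage receives $Y$ and a pattern $\hat\Omega=(\hat\Omega_1,\dots,\hat\Omega_m)$. Exact recovery means finding the rows of $X$ up to scaling and order, which determines $D_0$ up to the same ambiguities.

\begin{defn}[Error Rate]
A pattern has error rate at most $r$ if, for all $i\in[m]$,
\[
|\Omega_i\setminus\hat\Omega_i|\le r|\Omega_i|\quad\text{and}\quad|\hat\Omega_i\setminus\Omega_i|\le r|\Omega_i|.
\]
It may otherwise be an arbitrary function of $D_0$ and $X$.
\end{defn}

The budget is imposed on each row because a global budget would allow whole rows to be erased. We also need a model of random errors.

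\begin{defn}[Memoryless Pattern]
Let $\pi:\mathbb{R}\to[0,1]$ be even and measurable. The memoryless pattern with rule $\pi$ puts $j$ in $\hat\Omega_i$ with probability $\pi(X_{ij})$, independently over $(i,j)$ given $X$. We write $\bar\pi=\E\pi(\xi)$ and $\delta_\pi=\E[(\xi^2-1)\pi(\xi)]$.
\end{defn}

The linear solver of \cite{blotless} finds row $i$ as $h^TY$, where $h^TY$ is required to vanish outside $\hat\Omega_i$. Once the correctly labelled zeros determine the direction of $h$, a single missed index forces $h=0$. We therefore replace exact vanishing by the following quantity.

\begin{defn}[Energy Excess]
The excess of a set $S\subseteq[n]$ for row $i$ is
\[
\delta_i(S)=\frac{\|X_{i,S}\|^2}{\|X_{i,:}\|^2}-\frac{|S|}{n}.
\]
\end{defn}

An adversary lowers the excess fastest by exchanging the largest coefficients for zeros. For $0<r<1$, define $t_r$ by $\Pr(|\gamma|>t_r)=r$, and let
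\[
\mathcal E(r)=\E\big[\gamma^2\,1\{|\gamma|\le t_r\}\big]=\Pr(\chi_3^2\le t_r^2)
\]
be the share of the energy that remains. Then \eqref{eq:rstar} says that $\mathcal E(r^*)=\theta$. We have $\mathcal E'(r)=-t_r^2$ and $\mathcal E(r)<\min(t_r^2,1-r)$. Hence
\begin{equation}\label{eq:facts}
r^*<1-\theta,\qquad t_{r^*}^2>\theta,\qquad\mathcal E(r)-\theta\ge\theta(r^*-r)\quad\text{for }r\le r^*.
\end{equation}

\section{Exact Recovery below the Breakdown Point}\label{sec:below}

\subsection{A Randomised Solver}

Whiten the data by setting $Z=(YY^T/n)^{-1/2}Y$, with columns $z_j$. For $S\subseteq[n]$ let
\[
M=M(S)=\frac1n\sum_{j\in S}z_jz_j^T-\frac{|S|}{n}I .
\]
Since $ZZ^T=nI$, we have $\|M\|\le1$. The top eigenvector of $M$ minimises the share of the energy of $h^TZ$ outside $S$, so it is the natural least squares relaxation of the linear solver. An adversary can steer this eigenvector away from the wanted row (see Section~\ref{sec:num}). We will show that the adversary can create only a few large eigenvalues, and that their eigenvectors together retain a weak correlation with that row.

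To amplify the correlation we use, for unit vectors $v$,
\[
\hat\Psi(v)=\frac1n\sum_{j}\cos(v^Tz_j),\qquad N(v)=I+\nabla^2\log\hat\Psi(v),
\]
with derivatives taken in $\mathbb{R}^m$. Here $\hat\Psi(v)\ge1/2$ because $\cos t\ge1-t^2/2$. The scalar counterparts are
\[
\varphi(t)=\E\cos(t\xi)=1-\theta+\theta e^{-t^2/(2\theta)},\qquad g=1+(\log\varphi)''.
\]
With $p=\theta e^{-t^2/(2\theta)}/\varphi(t)\in(0,\theta]$, differentiation gives $g(t)=1-p/\theta+t^2p(1-p)/\theta^2$. As $g$ is also smooth and even with $g(0)=0$, there is a constant $c_1>0$ such that
\begin{equation}\label{eq:g}
c_1t^2\le g(t)\le Ct^2\qquad(|t|\le1).
\end{equation}

One \emph{trial} on the set $S$, with parameters $\delta$ and $\rho$, consists of four steps.
\begin{enumerate}
\item Take the eigendecomposition $M=\sum_k\lambda_kq_kq_k^T$ and put $R=\sum_{|\lambda_k|\ge\delta/2}|\lambda_k|q_kq_k^T$. Draw a vector from $\mathcal N(0,R)$ and normalise it to obtain $v$.
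\item For $\tau=\rho,2\rho,4\rho,\dots$, as long as $\tau\le1/4$, replace $v$ by a uniformly random unit vector in the span of the eigenvectors of $N(v)$ with eigenvalues at least $c_1\tau/2$.
\item Find a minimiser $h$ of $\|h^TZ\|_1$ subject to $v^Th=1$.
\item Output $h^TZ$ if at least $(1-\theta)(1-\theta/2)n$ of its entries are zero.
\end{enumerate}
The trial is abandoned if $R=0$ or one of the spans is trivial. It costs $O(\log(1/\rho))$ eigendecompositions and one linear program, which we treat, as usual, as exact polynomial-time operations.

\subsection{A Sufficient Condition for Exact Recovery}

Put $A=(XX^T/n)^{-1/2}$. The matrices $Z$ and $AX$ have the same row space, and both have orthogonal rows of norm $\sqrt n$. They therefore differ by an orthogonal factor on the left. Every step of a trial is equivariant under such a factor, so in the analysis we take $Z=AX$. In particular, $D_0$ plays no role.

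\begin{prop}[Uniform Estimates]\label{prop:reg}
If $n\ge Cm$, the following hold with probability at least $1-e^{-m}$, for a constant $c_2\in(0,1]$.
\begin{enumerate}
\item[(a)] $\|XX^T/n-I\|$, $\|A-I\|$ and $\|A^{-1}-I\|$ are at most $C\epsilon$.
\item[(b)] For every $S\subseteq[n]$, $\sum_{k\le d}s_k(M(S))^2\le C$, where $d=\min(m,\lfloor n/m\rfloor)$.
\item[(c)] For every unit vector $v$, $\|N(v)-\diag(g(v_1),\dots,g(v_m))\|\le C\epsilon$.
\item[(d)] For every $i$ and every $w\perp e_i$,
\[
\sum_{j\notin\Omega_i}|w^Tx_j|+\sum_{j\in\Omega_i}\sign(X_{ij})\,w^Tx_j\ge c_2n\|w\|.
\]
\item[(e)] For $h\ne0$, the vector $h^TX$ has at least $(1-\theta)(1-\theta/2)n$ zeros if and only if $h$ has exactly one nonzero entry.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix A.
\end{proof}

\begin{prop}[Recovery from an Energy Excess]\label{prop:main}
Let $0<\delta\le1$, $0<\rho\le\delta/16$ and $n\ge Cm/\rho^2$, and suppose that $X$ satisfies (a)--(e). Then the following hold for every $S\subseteq[n]$.
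\begin{enumerate}
\item Any output of a trial on $S$ is a nonzero multiple of a row of $X$.
\item For each $i$ with $|\delta_i(S)|\ge\delta$, a trial outputs a multiple of $X_{i,:}$ with probability at least $\rho^{C}e^{-C\rho/\delta^2}$.
\end{enumerate}
\end{prop}

\begin{proof}
The first claim is (e). For the second, fix $i$ and put $\eta=c_2/16$. The assumption on $n$ makes $\epsilon/\rho$ as small a constant as we wish. We show that Step 1 achieves $v_i^2\ge\rho$, that Step 2 raises this to $1-\eta^2$, and that Step 3 is then exact.

\emph{Step 1.} If $d<m$, then (b) gives $s_d(M)\le C\epsilon<\delta/2$. In all cases, therefore, only the first $d$ singular values can enter $R$, and
\[
\tr R\le\frac2\delta\sum_{k\le d}s_k(M)^2\le\frac C\delta .
\]
For the unit vector $q=A^{-1}e_i/\|A^{-1}e_i\|$, the row $q^TZ$ is proportional to $X_{i,:}$, so $q^TMq=\delta_i(S)$. By (a), $\|q-e_i\|\le C\epsilon$, whence $|M_{ii}|\ge3\delta/4$. The discarded eigenvalues contribute at most $\delta/2$ to $|M_{ii}|$. Thus $R_{ii}\ge\delta/4$.

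A vector $y\sim\mathcal N(0,R)$ can be written as $y=\gamma Re_i/\sqrt{R_{ii}}+y'$, where $y'$ is independent of $\gamma$, $y'_i=0$ and $\E\|y'\|^2\le\tr R$. Also $\|Re_i\|^2\le R_{ii}$, since $\|R\|\le1$. With probability at least $1/2$ we have $\|y'\|^2\le2\tr R$, and then
\[
v_i^2=\frac{y_i^2}{\|y\|^2}\ge\frac{\gamma^2\delta/4}{2\gamma^2+4\tr R}.
\]
Since $\rho\le\delta/16$, this is at least $\rho$ when $\gamma^2\ge32\rho\tr R/\delta$. Using $\Pr(\gamma^2\ge t)\ge ce^{-t}$, we obtain $v_i^2\ge\rho$ with probability at least $ce^{-C\rho/\delta^2}$.

\emph{Step 2.} Suppose that a round starts with $v_i^2\ge\tau$. Let $V$ be the span used in that round and $P$ its orthogonal projector. The error in (c) is at most $\eta c_1\tau/4$. By Weyl's inequality and \eqref{eq:g},
\[
k:=\dim V\le\#\{l:g(v_l)\ge c_1\tau/4\}\le C/\tau .
\]
Moreover $\|(N(v)-g(v_i)I)e_i\|\le\eta c_1\tau/4$. Since $g(v_i)\ge c_1\tau$, the eigenvalues of $N(v)$ on $V^\perp$ are at distance at least $c_1\tau/2$ from $g(v_i)$. Hence $\|(I-P)e_i\|\le\eta/2$.

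The square of the $i$-th entry of the new vector is distributed as $\|Pe_i\|^2\omega$, where $\omega=\gamma^2/(\gamma^2+\chi^2_{k-1})$ and the two variables are independent. Markov's inequality for $\chi^2_{k-1}$ gives
\[
\Pr(\omega\ge b)\ge\tfrac12\Pr\Big(\gamma^2\ge\frac{2bk}{1-b}\Big)\qquad(0<b<1).
\]
If $\tau\le1/8$, take $b=4\tau$. Then $bk\le C$, so the new vector has $v_i^2\ge2\tau$ with probability at least $c$. In the last round $\tau>1/8$ and $k\le C$, and we take $b=1-\eta^2/2$. The new vector then has $v_i^2\ge1-\eta^2$ with probability at least $c$. There are at most $\log_2(1/\rho)$ rounds, so all succeed with probability at least $\rho^C$.

\emph{Step 3.} Let $v_i^2\ge1-\eta^2$ and, without loss of generality, $v_i>0$. In the variable $u=Ah$, the program minimises $\|u^TX\|_1$ subject to $a^Tu=1$, where $a=A^{-1}v$. By (a), $a_i\ge1/2$, $\|a-a_ie_i\|\le2\eta$ and $\ell:=\|X_{i,:}\|_1/n\le2$. A feasible point $u=\lambda e_i+w$ with $w\perp e_i$ therefore has $\lambda\ge1/a_i-4\eta\|w\|$. Bounding $|u^Tx_j|$ below by $\sign(X_{ij})u^Tx_j$ for $j\in\Omega_i$ and using (d), we get
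\[
\frac1n\|u^TX\|_1\ge\lambda\ell+c_2\|w\|\ge\frac{\ell}{a_i}+\frac{c_2}{2}\|w\| .
\]
The unique minimiser is thus $u=e_i/a_i$, and Step 4 accepts it by (e).
\end{proof}

\subsection{The Error Rate and the Number of Samples}

\begin{cor}[Worst-Case Errors]\label{cor:worst}
Let $0\le r<r^*$ and $n\ge Cm/(r^*-r)^2$. With probability at least $1-2e^{-m}$ over $X$, the following holds for every invertible $D_0$ and every pattern with error rate at most $r$. Running $\lceil me^{C/(r^*-r)}\rceil$ trials on each $\hat\Omega_i$, with parameters depending only on $\theta$ and $r$, recovers the dictionary exactly with probability at least $1-e^{-m}$ over the trials.
\end{cor}

\begin{proof}
We may assume $r\ge r^*/2$, since raising $r$ to this value changes $r^*-r$ by at most a factor of two. Then $t=t_r$ satisfies $\theta<t^2\le C$ by \eqref{eq:facts}. Fix $i$, let $S=\hat\Omega_i$, and put $\gamma_j=\sqrt\theta X_{ij}$ for $j\in\Omega_i$. Then
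\begin{align*}
\theta\sum_{j\in S}(X_{ij}^2-1)
&=\sum_{j\in S\cap\Omega_i}(\gamma_j^2-t^2)+(t^2-\theta)|S\cap\Omega_i|-\theta|S\setminus\Omega_i|\\
&\ge\sum_{j\in\Omega_i}\big[(1-r)t^2-\theta-(t^2-\gamma_j^2)_+\big].
\end{align*}
The last expression does not involve $S$. It is a sum over $j\in[n]$ of independent bounded terms. Each has mean $\theta(\mathcal E(r)-\theta)$, because $\E(t^2-\gamma^2)_+=(1-r)t^2-\mathcal E(r)$. By Hoeffding's inequality, the sum is within $Cn\epsilon$ of its mean for all $i$, except with probability $e^{-m}$. By (a), $\|X_{i,:}\|^2/n$ is within $C\epsilon$ of one. With \eqref{eq:facts} this gives
\[
\delta_i(\hat\Omega_i)\ge\mathcal E(r)-\theta-C\epsilon\ge\theta(r^*-r)/2=:\delta .
\]
Apply Proposition~\ref{prop:main} with $\rho=\delta/16$. A trial on $\hat\Omega_i$ finds row $i$ with probability at least $e^{-C/\delta}$. The stated number of trials misses it with probability at most $e^{-2m}$, and no trial outputs anything other than a multiple of a row. A union bound over $i$ completes the proof.
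\end{proof}

\begin{rem}
If $n\ge Cm/(r^*-r)^4$, one can take $\rho=\delta^2/16$ instead. The running time is then polynomial in $1/(r^*-r)$ as well, so $r$ may approach $r^*$ as $m$ grows.
\end{rem}

Random errors are much easier and need no amplification. The next statement is close in spirit to source separation by changes of variance \cite{pham}, and is included for comparison.

\begin{cor}[Random Errors]\label{cor:random}
Let the pattern be memoryless with $\delta_\pi\ne0$, and let $n\ge Cm/\delta_\pi^2$. Let $v$ be a unit eigenvector of $M(\hat\Omega_i)$ whose eigenvalue has the largest modulus. With probability at least $1-2e^{-m}$, Step 3 applied to $v$ returns a multiple of $X_{i,:}$ for every $i$.
\end{cor}

\begin{proof}
The matrix $\frac1n\sum_{j\in\hat\Omega_i}x_jx_j^T$ has mean $\bar\pi I+\delta_\pi e_ie_i^T$. Bernstein's inequality on a $1/4$-net of the sphere bounds its deviation by $C\epsilon$, and likewise that of $|\hat\Omega_i|/n$ from $\bar\pi$, for all $i$ and except with probability $e^{-m}$. By (a), $\|M(\hat\Omega_i)-\delta_\pi e_ie_i^T\|\le C\epsilon$. The eigenvalue $\lambda$ of $v$ thus satisfies $|\lambda|\ge|\delta_\pi|/2$ and $|\lambda|\,\|v-v_ie_i\|\le C\epsilon$. Hence $v_i^2\ge1-\eta^2$, and the analysis of Step 3 applies.
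\end{proof}

The independent version of the random replacements in \cite{blotless} has $\pi(x)=1-r$ for $x\ne0$ and $\pi(0)=r\theta/(1-\theta)$. Here $\delta_\pi=1-\theta-r$, so every rate $r<1-\theta$ is corrected. At $r=1-\theta$ the pattern is independent of the data.

\section{Dictionary Update beyond the Breakdown Point}\label{sec:above}

By Proposition~\ref{prop:reg}(e), $Y$ alone determines the dictionary once $n\ge Cm$, by exhaustive search. A pattern serves to make the search tractable, and a converse to Corollary~\ref{cor:worst} must therefore restrict computation. We use the low-degree model of estimation \cite{sw}, which is commonly used to capture spectral and message passing methods.

Let $D_0=U$ be a Haar distributed orthogonal matrix, independent of $(X,\hat\Omega)$, with columns $u_i$. Because of the sign ambiguity, the target is $u_iu_i^T$.

\begin{defn}[Low-Degree Estimator]
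An estimator of degree $\Delta\ge1$ is an $m\times m$ matrix $F$ whose entries are polynomials in $Y$ of degree at most $\Delta$, with coefficients that are arbitrary functions of $\hat\Omega$. Its correlation with item $i$ is $|\E\,u_i^TFu_i|/(\E\|F\|_F^2)^{1/2}$.
\end{defn}

Exact recovery corresponds to correlation $1$. The estimator $F=I$, which ignores the data, has correlation $1/\sqrt m$.

\begin{prop}[Lower Bound]\label{prop:lower}
Let the pattern be memoryless with $0<\beta\le\pi\le1-\beta$. There is $c=c(\theta,\beta)>0$ such that, if
\[
n\le c\,\Delta^{-20}\min\big(m/\delta_\pi^2,\;m^2\big),
\]
then every estimator of degree $\Delta$ has correlation at most $2/\sqrt m$ with every item. When $\delta_\pi=0$ the minimum is $m^2$.
\end{prop}
\begin{proof}
See Appendix B.
\end{proof}

For fixed degree, the term $m/\delta_\pi^2$ matches the sample size in Proposition~\ref{prop:main} and Corollary~\ref{cor:random}. It remains to show that the excess can be cancelled at every rate above $r^*$.

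\begin{cor}[Breakdown]\label{cor:hard}
For every $r>r^*$ there are a memoryless pattern and $c=c(\theta,r)>0$ with the following properties.
\begin{enumerate}
\item The error rate is at most $r$ with probability at least $1-2me^{-cn}$.
\item If $\alpha>0$ and $n\le m^{2-\alpha}$, every estimator of degree $\Delta\le cm^{\alpha/20}$ has correlation at most $2/\sqrt m$ with every item.
\end{enumerate}
\end{cor}

\begin{proof}
Define $\pi_*(x)=1$ for $0<\sqrt\theta|x|\le t_{r^*}$, $\pi_*(x)=0$ for larger $|x|$, and $\pi_*(0)=r^*\theta/(1-\theta)$, which is below one by \eqref{eq:facts}. Then $\E\pi_*(\xi)=\theta$ and $\E[\xi^2\pi_*(\xi)]=\mathcal E(r^*)=\theta$, so $\delta_{\pi_*}=0$.

Let $\pi=(1-\lambda)\pi_*+\lambda\theta$ with $0<\lambda<1$. This rule also has $\delta_\pi=0$, and it is bounded away from $0$ and $1$. Each position is a missed index with probability $\theta r'$ and a false index with the same probability, where $r'=(1-\lambda)r^*+\lambda(1-\theta)$. Choose $\lambda$ so that $r'<r$. Hoeffding's inequality, applied to $|\Omega_i\setminus\hat\Omega_i|-r|\Omega_i|$ and $|\hat\Omega_i\setminus\Omega_i|-r|\Omega_i|$, gives the first claim. Proposition~\ref{prop:lower} gives the second.
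\end{proof}

\begin{rem}
Two comments on the scope of the bound are in order.
\begin{itemize}
\item It covers the Gaussian dictionaries of \cite{blotless}. Such a dictionary is $D_0=GU$, where $G=(D_0D_0^T)^{1/2}$ is independent of the Haar matrix $U$. The bound holds for the whitened items $G^{-1}D_0e_i$ even when the coefficients of $F$ may depend on $G$.
\item It is unconditional for polynomial estimators, but it is not a proof that all polynomial-time algorithms fail. Low-degree predictions have exceptions; see \cite{jv} for a recent one.
\end{itemize}
\end{rem}

\section{Numerical Illustration}\label{sec:num}

The values in this section are evaluations of the formulas above, not simulations. Table~\ref{tab} compares the two error models. Expanding $\mathcal E$ near $r=1$ gives $1-r^*\sim(6\theta/\pi)^{1/3}$ as $\theta\to0$, where $\pi=3.14\ldots$. For very sparse coefficients, nearly the whole support may therefore be replaced adversarially.

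\begin{table}[h]
\centering
\caption{Error rates below which exact recovery from $O(m)$ samples is tractable.}\label{tab}
\begin{tabular}{l|ccccccc}
\hline
$\theta$&0.01&0.05&0.1&0.2&0.3&0.4&0.5\\
\hline
Worst-case errors, $r^*$&0.735&0.553&0.445&0.316&0.233&0.172&0.124\\
Random errors, $1-\theta$&0.99&0.95&0.9&0.8&0.7&0.6&0.5\\
\hline
\end{tabular}
\end{table}

The least squares relaxation alone does not reach $r^*$. Suppose that the adversary removes the largest coefficients of row $i$, and inserts the positions outside $\Omega_i$ at which another row $k$ is largest. As $n\to\infty$,
\[
\delta_i(\hat\Omega_i)\to\mathcal E(r)-\theta,\qquad
\delta_k(\hat\Omega_i)\to(1-\theta)\Big(1-\mathcal E\Big(\frac r{1-\theta}\Big)\Big)-\theta r .
\]
At $\theta=0.1$ and $r=0.2$, which is less than half of $r^*$, these limits are $0.25$ and $0.60$. The relaxation prefers row $k$ to row $i$, and the adversary can use the same $k$ for all $i\ne k$.

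\section{Conclusion}\label{sec:concl}

A sparsity pattern makes complete dictionary learning tractable with $O(m)$ samples as long as each of its rows retains an energy excess. An adversary can cancel that excess exactly when the error rate reaches $r^*$. Below $r^*$ the dictionary is recovered exactly in polynomial time, and above it low-degree estimators need almost $m^2$ samples. We have not obtained a running time polynomial in $1/(r^*-r)$ at the sample size $m/(r^*-r)^2$. That question and the extension to overcomplete dictionaries remain open.

\appendix

\subsection{Proof of Proposition~\ref{prop:reg}}

Let $x$ be a generic column of $X$. For unit $u$, the variable $u^Tx$ has variance one, fourth moment at most $3/\theta$, and sub-Gaussian norm at most $C$. The unit sphere has a $1/4$-net of at most $9^m$ points. The norm of a vector or symmetric matrix is at most twice the largest modulus of its linear or quadratic form on that net \cite{versh}. Parts (a), (c) and (d) rest on the following lemma.

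\begin{lem}\label{lem:emp}
Let $a(x)$ have sub-exponential norm at most $C$, and let $\phi$ be $1$-Lipschitz with $|\phi|\le1$. If $n\ge m$, then with probability at least $1-e^{-7m}$,
\[
W:=\sup_{\|v\|\le2}\Big|\sum_j\big(a(x_j)\phi(v^Tx_j)-\E\,a(x)\phi(v^Tx)\big)\Big|\le Cn\epsilon .
\]
\end{lem}

\begin{proof}
Put $a_j=a(x_j)$ and let $\sigma_j$ be independent random signs. The maps $t\mapsto a_j(\phi(t/a_j)-\phi(0))$, read as zero if $a_j=0$, are $1$-Lipschitz and vanish at zero. Symmetrisation and the contraction principle \cite[Thm.~4.12]{lt} give
\[
\E W\le2\E\Big|\sum_j\sigma_ja_j\Big|+8\E\Big\|\sum_j\sigma_ja_jx_j\Big\|\le C\sqrt{nm},
\]
since $\E[a(x)^2\|x\|^2]\le Cm$ by the Cauchy-Schwarz inequality. Now reveal the columns one at a time. The $j$-th martingale difference of $W$ is bounded in modulus by $|a_j|+\E|a_j|$. Its conditional moment generating function is therefore at most $e^{C\lambda^2}$ for $|\lambda|\le c$. Hence $\Pr(W\ge\E W+t)\le\exp(-c\min(t^2/n,t))$. Take $t=C\sqrt{nm}=Cn\epsilon$.
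\end{proof}

We apply the lemma at most $(2m+4)9^m\le e^{5m}$ times below, so all applications succeed except with probability $e^{-2m}$.

\emph{Part (a).} Take $a=(u^Tx)^2$ and $\phi=1$, with $u$ in the net. This bounds $\|XX^T/n-I\|$, and the bounds on $A^{\pm1}$ follow because $\epsilon$ is small.

\emph{Part (b).} Put $w_j=1\{j\in S\}-|S|/n$ and $M_0=\frac1n\sum_jw_jx_jx_j^T$, so that $M=AM_0A$. By (a), $s_k(M)\le2s_k(M_0)$. Let $\mathcal B$ be the set of $m\times m$ matrices of rank at most $d$ and Frobenius norm one. Then
\[
\Big(\sum_{k\le d}s_k(M_0)^2\Big)^{1/2}=\sup_{B\in\mathcal B}\langle M_0,B\rangle .
\]
For fixed $S$ and $B$, the variable $n\langle M_0,B\rangle$ is a quadratic form in the independent entries of $X$. It has mean zero because $\sum_jw_j=0$. Its matrix is block diagonal with blocks $w_jB$, and so has squared Frobenius norm at most $n$ and spectral norm at most $1$. The Hanson-Wright inequality \cite[Thm.~6.2.1]{versh} gives
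\[
\Pr(|\langle M_0,B\rangle|>t)\le2e^{-cnt}\qquad(t\ge1).
\]
By \cite[Lem.~3.1]{cp}, $\mathcal B$ has a $1/4$-net in Frobenius norm with at most $36^{(2m+1)d}\le36^{3n}$ elements. There are $2^n$ sets $S$. For a large constant $t$, we therefore have $|\langle M_0,B\rangle|\le t$ for all $S$ and all $B$ in the net, except with probability $e^{-3m}$. The difference of two elements of $\mathcal B$ is a sum of two mutually orthogonal matrices of rank at most $d$. The supremum over $\mathcal B$ is consequently at most $t/(1-\sqrt2/4)$.

\emph{Part (c).} Let $\Psi(v)=\E\cos(v^Tx)=\prod_k\varphi(v_k)$ and $\Psi_n(v)=\frac1n\sum_j\cos(v^Tx_j)$. Apply Lemma~\ref{lem:emp} with $(a,\phi)$ equal to $(1,\cos)$, $(u^Tx,\sin)$ and $((u^Tx)^2,\cos)$, for $u$ in the net. It follows that the values, gradients and Hessians of $\Psi_n$ and $\Psi$ differ by at most $C\epsilon$ on the ball $\|v\|\le2$.

The derivatives of $\Psi$ up to order three are bounded by $C$ as multilinear forms, by H\"older's inequality. Since $\hat\Psi(v)=\Psi_n(Av)$, part (a) shows that the values, gradients and Hessians of $\hat\Psi$ and $\Psi$ also differ by at most $C\epsilon$ on the unit sphere. Both functions are at least $1/2$ there, so $\|\nabla^2\log\hat\Psi-\nabla^2\log\Psi\|\le C\epsilon$. Finally, $I+\nabla^2\log\Psi(v)=\diag(g(v_1),\dots,g(v_m))$.

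\emph{Part (d).} Let $w\perp e_i$ be a unit vector. The Paley-Zygmund inequality gives $\Pr(|w^Tx|\ge1/2)\ge3\theta/16$. Since $w^Tx$ is independent of $e_i^Tx$,
\[
\E\big[1\{e_i^Tx=0\}\min(|w^Tx|,1)\big]\ge\tfrac{3}{32}\theta(1-\theta)=:2c_2 .
\]
By Lemma~\ref{lem:emp} with $a=1\{e_i^Tx=0\}$ and $\phi(t)=\min(|t|,1)$, the first sum in (d) is at least $(2c_2-C\epsilon)n$. For the second sum take $\phi=1$ and $a=\sign(e_i^Tx)u^Tx$, where $\sign(0)=0$ and $u$ ranges over a net of the unit sphere of $e_i^\perp$. These variables have mean zero, so the second sum has modulus at most $C\epsilon n$. This proves (d) for small $\epsilon$.

\emph{Part (e).} The class of hyperplanes through the origin has VC dimension at most $m$, since a set that it shatters is linearly independent. For a class of VC dimension at most $m$, the expected largest deviation of empirical frequencies from probabilities is at most $C\sqrt{m/n}$ \cite[Thm.~8.3.23]{versh}. By the bounded differences inequality, the deviation is at most $C\epsilon$ except with probability $e^{-3m}$. Now $\Pr(h^Tx=0)=(1-\theta)^{\|h\|_0}$, and $(1-\theta)(1-\theta/2)$ is the midpoint of $1-\theta$ and $(1-\theta)^2$. This proves (e).

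The total failure probability is at most $e^{-2m}+2e^{-3m}\le e^{-m}$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Constants may now depend on $\beta$. We condition on $\hat\Omega$ until the last line of the proof. Then $U$ is still Haar distributed and independent of $X$, and the entries of $X$ are independent. Let $\mu$ be the law of $\xi$. Each entry has a law $\nu$ whose density with respect to $\mu$ is $\pi/\bar\pi$ or $(1-\pi)/(1-\bar\pi)$. Both laws are symmetric, satisfy $\beta\mu\le\nu\le\mu/\beta$, and have variance within $|\delta_\pi|/\beta$ of one.

We need two lemmas. The first plays the role that additive Gaussian noise plays in \cite{sw}.

\begin{lem}\label{lem:deriv}
Let $L=\sqrt2\,\Delta/\beta$. Every polynomial $f$ of degree at most $\Delta$ satisfies
\[
\sum_{q=0}^{\Delta}\frac{L^{-2q}}{q!}\,\|\E\nabla^qf(Y)\|_F^2\le\E f(Y)^2 .
\]
\end{lem}

\begin{proof}
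First let $P$ be a univariate polynomial of degree at most $\Delta$, and let $\mu_g=\mathcal N(0,1/\theta)$. Expansion in orthonormal Hermite polynomials, whose values at zero have modulus at most one, gives
\[
\|P'\|^2_{L^2(\mu_g)}\le\theta\Delta\|P\|^2_{L^2(\mu_g)},\qquad P'(0)^2\le\Delta\|P'\|^2_{L^2(\mu_g)} .
\]
Hence $\|P'\|_{L^2(\mu)}\le\Delta\|P\|_{L^2(\mu)}$ and $\|P'\|_{L^2(\nu)}\le(\Delta/\beta)\|P\|_{L^2(\nu)}$. Applying this repeatedly to $P-\E_\nu P$, we obtain
\[
\sum_{k\ge0}L^{-2k}(\E_\nu P^{(k)})^2\le(\E_\nu P)^2+\operatorname{Var}_\nu(P)\sum_{k\ge1}2^{-k}=\E_\nu P^2 .
\]
Thus $P\mapsto(L^{-k}\E_\nu P^{(k)})_k$ is a contraction between Hilbert spaces. A tensor product of contractions is a contraction. Every polynomial $P$ in $X$ of degree at most $\Delta$ therefore satisfies $\sum_{\iota}L^{-2|\iota|}(\E\,\partial^\iota P)^2\le\E P^2$, the sum being over multi-indices. Each derivative of order $q$ occurs at most $q!$ times in the tensor $\nabla^qP$.

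Apply this to $P(X)=f(UX)$ with $U$ fixed. Since $X\mapsto UX$ is an isometry, $\|\E_X\nabla^qP\|_F=\|\E_X(\nabla^qf)(UX)\|_F$. Averaging over $U$ and using Jensen's inequality proves the lemma.
\end{proof}

A \emph{word} of length $d$ is a tensor $u_{i_1}\otimes\cdots\otimes u_{i_d}$. Joint cumulants $\kappa$ of random tensors are taken entrywise, giving a tensor whose order is the sum of their orders.

\begin{lem}\label{lem:haar}
Let $w$ be a word of even length $d$. For $t\in[s]$ let $K_t=\sum_ib_{ti}u_i^{\otimes p_t}$, where $p_t\ge2$ is even and the deterministic coefficients satisfy $|b_{ti}|\le1$. If $k=d+\sum_tp_t\le m/2$, then, with the convention $0^0=1$,
\[
\|\kappa(w,K_1,\dots,K_s)\|_F\le(4k)^{k/2+s}\,m^{-k/4}.
\]
\end{lem}

\begin{proof}
For $a<b$ let $\partial_{ab}$ be the derivative along the rotation of columns $a$ and $b$ of $U$. Thus $\partial_{ab}u_a=u_b$, $\partial_{ab}u_b=-u_a$, and the other columns have derivative zero. Put $\mathcal L=\sum_{a<b}\partial_{ab}^2$ and $\Gamma(F,G)=\sum_{a<b}\partial_{ab}F\otimes\partial_{ab}G$. Since $\sum_bu_b\otimes u_b=I$,
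\begin{equation}\label{eq:gamma}
\mathcal Lu_i=-(m-1)u_i,\qquad\Gamma(u_i,u_l)=1\{i=l\}\,I-u_l\otimes u_i .
\end{equation}
For scalar polynomials $F,G$ in $U$, invariance of Haar measure gives $\E\,\partial_{ab}(e^G\partial_{ab}F)=0$. Hence $\E[(\mathcal LF+\Gamma(F,G))e^G]/\E e^G=0$. Substitute $G=\sum_t\tau_tG_t$ and take the coefficient of $\prod_{t\in J}\tau_t$, where $J\subseteq[s]$. Applied entrywise, with $K_J=(K_t)_{t\in J}$, this yields
\begin{equation}\label{eq:sd}
\kappa(\mathcal Lw,K_J)+\sum_{t\in J}\kappa\big(\Gamma(w,K_t),K_{J\setminus t}\big)=0 .
\end{equation}
Here and below we suppress permutations of tensor slots, which preserve norms. By \eqref{eq:gamma} and the product rule:
\begin{itemize}
\item $\mathcal Lw+d(m-1)w$ is a sum of $d(d-1)$ terms. Each is minus a word of length $d$, possibly plus $I\otimes w'$ for a word $w'$ of length $d-2$.
\item $\Gamma(w,K_t)$ is a sum of $dp_t$ terms. Each is a combination, with coefficients of modulus at most one, of $m$ words of length $d+p_t$ and one tensor $I\otimes w'$ with $w'$ a word of length $d+p_t-2$.
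\end{itemize}

Let $Q(d,J)$ be the maximum of $m^{k/4}\|\kappa(w,K_J)\|_F$ over words of length $d$, where now $k=d+\sum_{t\in J}p_t$. A factor $I$ is deterministic, has Frobenius norm $\sqrt m$, and lowers $k$ by two when removed. For $d\ge2$, take norms in \eqref{eq:sd}, divide by $d$, and collect the terms $Q(d,J)$ on the left. The result is
\[
\frac{m-d}{m}\,Q(d,J)\le(d-1)Q(d-2,J)+\sum_{t\in J}p_t\big[Q(d+p_t-2,J\setminus t)+Q(d+p_t,J\setminus t)\big].
\]
The factor on the left is at least $1/2$, and the coefficients on the right sum to at most $2k$. In every term on the right, $k$ is no larger and $k/2+|J|$ is smaller by at least one. Finally, $Q(0,\emptyset)=1$ and $Q(0,J)=0$ for $J\ne\emptyset$. Induction gives $Q(d,J)\le(4k)^{k/2+|J|}$.
\end{proof}

We now prove the proposition. Let $T=u_iu_i^T-I/m$. For $\Lambda\in\mathbb{R}^{m\times n}$ near zero, expand
\[
\Phi(\Lambda)=\frac{\E[Te^{\langle\Lambda,Y\rangle}]}{\E e^{\langle\Lambda,Y\rangle}}=\sum_{q\ge0}\langle\Phi_q,\Lambda^{\otimes q}\rangle ,
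\]
where the matrix-valued tensor $\Phi_q$ is symmetric in its $q$ arguments. The identity
\[
\E[Tf(Y)]=\sum_q\langle\Phi_q,\E\nabla^qf(Y)\rangle
\]
holds for $f=e^{\langle\Lambda,\cdot\rangle}$ by definition. Comparing Taylor coefficients in $\Lambda$ shows that it holds for all polynomials. Apply it to the entries of $F$. The Cauchy-Schwarz inequality and Lemma~\ref{lem:deriv} give
\begin{equation}\label{eq:cs}
(\E\langle T,F\rangle)^2\le\E\|F\|_F^2\sum_{q\le\Delta}L^{2q}q!\,\|\Phi_q\|_F^2 .
\end{equation}

To bound $\Phi_q$, write
\[
\log\E e^{tX_{lj}}=\frac{t^2}2+\sum_{p=2,4,\dots}a_{ljp}t^p .
\]
The variance estimate gives $|a_{lj2}|\le C|\delta_\pi|$. The moment generating function is within $1/2$ of one on a complex disc of constant radius, so Cauchy's estimate gives $|a_{ljp}|\le C^p$. If $\lambda_j$ denotes the $j$-th column of $\Lambda$, then $\E[e^{\langle\Lambda,Y\rangle}\mid U]=e^{\|\Lambda\|_F^2/2+H}$, where
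\[
H=\sum_{j}\sum_{p=2,4,\dots}\langle K_{j,p},\lambda_j^{\otimes p}\rangle,\qquad K_{j,p}=\sum_la_{ljp}u_l^{\otimes p}.
\]
The factor $e^{\|\Lambda\|_F^2/2}$ cancels in $\Phi$. Since $\E T=0$,
\[
\Phi=\frac{\E[Te^H]}{\E e^H}=\sum_{s\ge1}\frac1{s!}\,\kappa(u_i\otimes u_i,\underbrace{H,\dots,H}_{s}).
\]
In particular, $\Phi_q=0$ unless $q\ge2$ is even.

Put $\zeta=(n\delta_\pi^2/m+n/m^2)^{1/8}$. The hypothesis gives $\zeta^8\le2c\Delta^{-20}$. For small $c$ this implies $\zeta\le1$ and, since $n\ge1$, also $\Delta+2\le m/2$. Moreover,
\begin{equation}\label{eq:zeta}
\sqrt n\,|\delta_\pi|\,m^{-1/2}\le\zeta^2,\qquad\sqrt n\,m^{-p/4}\le(n/m^2)^{p/8}\le\zeta^p\quad(p\ge4).
\end{equation}

Fix an even $q$ with $2\le q\le\Delta$, and positive even numbers $p_1,\dots,p_s$ with sum $q$, so that $s\le q/2$. Before symmetrisation, their contribution to $\Phi_q$ consists of the $n^s$ tensors
\[
\frac1{s!}\,\kappa(u_i\otimes u_i,K_{j_1,p_1},\dots,K_{j_s,p_s}),\qquad(j_1,\dots,j_s)\in[n]^s .
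\]
Different tuples $(j_1,\dots,j_s)$ occupy disjoint coordinates. By Lemma~\ref{lem:haar} with $k=q+2$, and then by \eqref{eq:zeta}, the contribution has norm at most
\[
(8q)^{q+1}m^{-1/2}\prod_{t=1}^s\Big(\sqrt n\,m^{-p_t/4}\max_{l,j}|a_{ljp_t}|\Big)\le m^{-1/2}(Cq\zeta)^q .
\]
There are at most $2^q$ choices of $(p_1,\dots,p_s)$, and symmetrisation does not increase the norm. Hence $\|\Phi_q\|_F\le m^{-1/2}(Cq\zeta)^q$. The sum in \eqref{eq:cs} is therefore at most
\[
\frac1m\sum_{q\ge2}(C\Delta^5\zeta^2)^q\le\frac1m
\]
for small $c$, because $\Delta^5\zeta^2\le(2c)^{1/4}$. Since $|\tr F|/m\le\|F\|_F/\sqrt m$, we conclude that
\[
|\E\,u_i^TFu_i|\le|\E\langle T,F\rangle|+\frac{|\E\tr F|}{m}\le\frac2{\sqrt m}\big(\E\|F\|_F^2\big)^{1/2}.
\]
Averaging over $\hat\Omega$, with Jensen's inequality on the right, completes the proof. \qed

\end{document}
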